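\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Proj}{Proj}

\title{Optimal Regret and Single-Use Replay in Online Pairwise Learning}
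\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning with pairwise losses, where each new example is compared with all earlier ones but the learner can store only $s$ of them. \citet{kar2013} proved a regret bound over $T$ rounds that is sublinear when $s=\omega(\log T)$, and asked for either a better bound at constant $s$ or a lower bound. We settle this question. For $s\le T$, the minimax regret is $\Theta(T/\sqrt s)$ for convex Lipschitz losses and $\Theta(T/s+\log T)$ for strongly convex losses. The upper bounds hold with high probability against adaptive adversaries and do not depend on the dimension. Our algorithm uses each stored example in a single phase and then discards it. Its gradient estimates are individually inaccurate, but their errors cancel in the running sum. The lower bounds apply to every data structure that occupies the space of $s$ examples. They persist, up to a factor of $\log^{3/2}s$, for AUC maximization with the hinge loss in every dimension $d\ge C\log s$.
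\end{abstract}

\section{Introduction}

In ranking, metric learning, and maximization of the area under the ROC curve (AUC), the loss of a model is defined on pairs of examples. In the online version of these problems, the learner pays the average loss between the new example and all of its predecessors. The resulting regret is called the \emph{all-pairs regret}. A learner that keeps the whole history can run online gradient descent and obtain $O(\sqrt T)$ regret. This paper asks how much is lost when only $s$ examples can be kept.

The usual approach is to maintain a random sample of the history in a buffer, and to replay the entire buffer against each new example. \citet{zhao2011} introduced this method for AUC maximization and proposed a bound on its all-pairs regret. \citet{kar2013} found a gap in the proof: the current model was trained on the buffer, so the buffer does not give an unbiased estimate of that model's loss. They handled this dependence by uniform convergence. With probability $1-\delta$, their algorithm has regret
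\begin{equation}\label{eq:kar}
O\Big(C_d\,T\sqrt{\log(T/\delta)/s}+\sqrt T\Big)
\end{equation}
on any fixed stream, where $C_d$ is a Rademacher complexity constant that may depend on the dimension. They noted that \eqref{eq:kar} is sublinear only for $s=\omega(\log T)$, and left open whether there is a better bound for constant $s$, or a lower bound. For i.i.d.\ data, one stored example is now known to give the optimal excess risk \citep{yang2021}. For arbitrary streams, the question has to our knowledge remained open.

Our starting point is an idea from reinforcement learning. \citet{lazic2021} sharpened the regret bound of the \textsc{Politex} algorithm by observing that the value estimates of individual phases need not be accurate. The regret depends on the error of their running average, and this is the quantity that a replay buffer should serve. The bound \eqref{eq:kar} asks the buffer to be accurate in every round and for every model. We ask only that the running sum of gradients be accurate. For that purpose, one stored example per phase is enough, provided that it has not yet influenced the model. This removes the dependence identified by \citet{kar2013}, so uniform convergence is no longer needed.

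The resulting bound has neither the factor $C_d$ nor the $\log T$, and it holds when the stream reacts to the learner. In that setting, replaying the entire buffer can lead to linear regret even with $s=T/4$. For strongly convex losses, the dependence on the buffer size improves from $1/\sqrt s$ to $1/s$. If the loss only looks back over a window of $o(T)$ rounds, two stored examples already give sublinear regret.

We then show that the all-pairs rates cannot be improved. One might hope to gain by choosing the stored examples carefully, or by replacing them with a sketch. We therefore prove lower bounds for all learners with a given number of bits of memory. For AUC maximization with the hinge loss in dimension $d\ge C\log(1/\epsilon)$, average regret $\epsilon$ requires $d/\epsilon^2$ bits up to logarithmic factors in $1/\epsilon$, while $O(1/\epsilon^2)$ stored vectors suffice.

To summarize, we contribute (1) a replay scheme with regret $O(T/\sqrt s+\sqrt T)$ for convex losses and $O(T/s+\log T)$ for strongly convex losses, (2) lower bounds that match both rates up to constants, and (3) a nearly matching lower bound for the hinge loss. In particular, sublinear all-pairs regret is achievable if and only if $s\to\infty$, however slowly.

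\section{Setting and Notation}\label{sec:setting}

Let $\cZ$ be a set of examples and $\cW\subset\R^d$ a compact convex set of models. The loss of a model $w$ on a pair of examples is $\ell(w;z,z')$. An initial example $z_0$ is shown to the learner. In round $t=1,2,\ldots$, the learner plays $w_t\in\cW$ and then observes $z_t\in\cZ$. The loss of round $t$ and the all-pairs regret are
\begin{equation}\label{eq:regret}
L_t(w):=\frac1t\sum_{i=0}^{t-1}\ell(w;z_t,z_i),
\qquad
R_T:=\sum_{t=1}^TL_t(w_t)-\min_{u\in\cW}\sum_{t=1}^TL_t(u).
\end{equation}
An \emph{oblivious} adversary fixes the stream in advance. An \emph{adaptive} adversary may choose $z_t$ after seeing $w_1,\ldots,w_t$, but does not see the learner's memory or random seed. Our upper bounds allow adaptive adversaries, and our lower bounds use oblivious ones.

The main example is AUC maximization with the hinge loss. Here $z=(x,y)\in\R^d\times\{\pm1\}$ and
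\begin{equation}\label{eq:auc}
\ell\big(w;(x,y),(x',y')\big)=\one\{y\ne y'\}\,\max\big\{0,\;1-y\ip{w,x-x'}\big\}.
\end{equation}

We consider two kinds of memory restriction. In both, the learner knows $t$ and has free access to a random seed.
\begin{itemize}
\item A learner with \emph{buffer size $s$} has $s$ cells, which initially hold $z_0$, and a workspace of unlimited size. In round $t$, the workspace receives the function $\ell(\cdot\,;z_t,z)$ for the content $z$ of each cell, and nothing else about the stream. The learner may then overwrite any cells with $z_t$. This choice and the next model may depend arbitrarily on the workspace and the stored examples, and the choice of cells may also depend on $z_t$.
\item A learner with \emph{$M$ bits} carries a state in $\{0,1\}^M$ from one round to the next. Its update rule and its choice of model are arbitrary.
\end{itemize}

We write $\norm\cdot$ for a norm on $\R^d$ and $\norm\cdot_*$ for its dual. Logarithms are natural unless a base is shown. The upper bounds use the standard conditions of online convex optimization.

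\begin{assumption}[Convex Lipschitz losses]\label{ass:convex}
Each function $\ell(\cdot\,;z,z')$ is convex, and at every $w\in\cW$ it has a subgradient $\nabla\ell(w;z,z')$ with $\norm{\nabla\ell(w;z,z')}_*\le G$. The diameter of $\cW$ is at most $D$, and there is a continuous function $\Psi:\cW\to[0,D^2]$ that is $1$-strongly convex with respect to $\norm\cdot$.
\end{assumption}

For the Euclidean norm, one can take $\Psi(w)=\frac12\norm{w-w_0}_2^2$ with any $w_0\in\cW$. Under Assumption~\ref{ass:convex}, every learner satisfies $R_T\le GDT$.

\section{Related Work}

\textbf{Pairwise learning with limited memory.}
The algorithms of \citet{zhao2011} and \citet{kar2013} are based on reservoir sampling. \citet{wang2012} prove generalization bounds for i.i.d.\ data, including for first-in-first-out buffers, and \citet{yang2021} obtain the optimal excess risk by pairing each example with the previous one. The square loss is special. It can be computed from first and second moments \citep{gao2013}, and it has a saddle-point formulation \citep{ying2016}. \citet{alquabeh2023,alquabeh2024} study kernel models and summarize the history by cluster representatives or a moving average.

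The closest result to ours is \eqref{eq:kar}. For general convex losses, uniform convergence has an unavoidable dependence on the dimension \citep{shalev2009,feldman2016}, and our bound removes it. For some classes, such as \eqref{eq:auc} on Euclidean balls, $C_d$ is already a constant. There, on fixed streams, our upper bound saves a factor of $\sqrt{\log T}$ in regret and a factor of $s$ in gradient evaluations, and our main contribution is the lower bound.

\textbf{Averaging of estimation errors.}
Our regret decomposition follows \citet{lazic2021}. It separates the regret of an exact online algorithm on estimated losses from the accumulated estimation error. \citet{vieillard2020} study a related cancellation in regularized value iteration. To control the accumulated error for all comparators at once, we use the auxiliary sequence of \citet{nemirovski2009}.

\textbf{Batching and fresh randomness.}
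Holding the model fixed during a batch of rounds is a standard device \citep[e.g.,][]{arora2012}. Discarding a random summary once it has affected the output is the principle behind sketch switching in robust streaming \citep{beneliezer2020}, where each copy of the sketch is accurate by itself. In our algorithm, each copy is a single example. This is closer to one-pass stochastic gradient descent, which succeeds on problems where uniform convergence fails \citep{shalev2009}.

\textbf{Space lower bounds.}
Sampling is known to be a nearly optimal sketch for itemset frequencies \citep{liberty2016}. \citet{li2021} use Fourier analysis on the hypercube to prove lower bounds for subspace sketches. \citet{andoni2020} show that estimating the \emph{value} of the hinge objective takes nearly $d/\epsilon^2$ bits, and prove weaker bounds for optimizing it. Lower bounds for values do not directly give regret bounds, since a learner never has to report a value. Our construction for the hinge loss borrows its selection of one bit from each pair from the pattern matrices of \citet{sherstov2011}.

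\section{Algorithm}\label{sec:alg}

Let $s\ge16$ and $m:=\lfloor s/8\rfloor$. We divide time into phases. Phase $k$ consists of the rounds $t_k\le t<t_{k+1}$, where
\[
t_1:=1,\qquad b_k:=\lceil t_k/m\rceil,\qquad t_{k+1}:=t_k+b_k .
\]
The learner plays one model $\theta_k$ throughout phase $k$. Each phase is assigned one earlier example $z_{I_k}$. The indices $I_1,I_2,\ldots$ are independent, and $I_k$ is uniform on
\[
J_k:=\{\lfloor t_k/m\rfloor,\ldots,t_k-1\}.
\]
The example $z_{I_k}$ is stored when it arrives, but it is not used before phase $k$. During that phase it is paired with every new example, and the subgradients are added up in a vector $\widetilde g_k$. The example is then deleted. The models are given by dual averaging \citep{nesterov2009}:
\begin{equation}\label{eq:da}
\theta_k:=\argmin_{w\in\cW}\Big\{\eta_k\Big\langle\sum_{j<k}\widetilde g_j,\,w\Big\rangle+\Psi(w)\Big\},
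\qquad
\eta_k:=\frac{D}{G\sqrt{S_k}},\qquad S_k:=\sum_{j\le k}b_j^2 .
\end{equation}

Occasionally more than $s$ examples are waiting for their phases. We then keep those that are needed soonest. Precisely, the operation $\textsc{Store}(t)$ inserts an entry $(j,z_t)$ for every $j$ with $I_j=t$, and then retains only the $s$ entries with the smallest $j$. A phase whose entry has been evicted is called \emph{lost}, and it has $\widetilde g_k=0$. Algorithm~\ref{alg:main} gives the full procedure.

\begin{algorithm}[ht]
\caption{Pairwise learning with single-use replay}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} buffer size $s\ge16$
\STATE Observe $z_0$ and call $\textsc{Store}(0)$
\FOR{$k=1,2,\ldots$}
\STATE Compute $\theta_k$ from \eqref{eq:da} and set $\widetilde g_k\leftarrow0$
\FOR{$t=t_k,\ldots,t_{k+1}-1$}
\STATE Play $w_t=\theta_k$ and observe $z_t$
\STATE If the buffer has an entry $(k,z)$, add $\nabla\ell(\theta_k;z_t,z)$ to $\widetilde g_k$
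\STATE Call $\textsc{Store}(t)$
\ENDFOR
\STATE Delete the entry of phase $k$, if there is one
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm does not need to know $T$, and it evaluates at most one subgradient per round. The index $I_j$ can be drawn as late as round $\lfloor t_j/m\rfloor$. The workspace therefore consists of three vectors and $O(s\log s)$ integers.

The remaining sections proceed as follows. Section~\ref{sec:regret} bounds the regret for convex losses. Section~\ref{sec:ext} adapts the bound to strongly convex losses and to sliding windows. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:discussion} lists what remains open.

\section{Regret Analysis}\label{sec:regret}

Fix $T$, and let $K$ be the phase that contains round $T$. Let $\cT_k$ be the set of rounds $t\le T$ in phase $k$, and let $n_k:=|\cT_k|\le b_k$. By $\widetilde g_K$ we mean the value of this vector after round $T$. For $k\le K$, define
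\[
\widehat g_k:=\sum_{t\in\cT_k}\nabla\ell(\theta_k;z_t,z_{I_k}),\qquad
g_k:=\frac1{|J_k|}\sum_{i\in J_k}\sum_{t\in\cT_k}\nabla\ell(\theta_k;z_t,z_i),\qquad
\xi_k:=g_k-\widehat g_k .
\]
Thus $\widetilde g_k=\widehat g_k$ unless phase $k$ is lost. The error $\xi_k$ can be as large as the gradient itself. What we use is that it has conditional mean zero. We condition on the adversary's own randomness throughout, and let $\cF_k:=\sigma(I_1,\ldots,I_k)$.

\begin{lemma}[Unbiasedness]\label{lem:unbiased}
The model $\theta_k$ and the examples $z_0,\ldots,z_{t_{k+1}-1}$ are $\cF_{k-1}$-measurable. Consequently, $\E[\xi_k\mid\cF_{k-1}]=0$.
\end{lemma}

\begin{proof}
An entry is never evicted in favor of an entry of a later phase. Hence the event that phase $k$ is lost belongs to $\cF_k$. We now use induction, starting from the deterministic model $\theta_1$. Suppose that $\theta_1,\ldots,\theta_k$ are $\cF_{k-1}$-measurable. These are the only models that the adversary sees before round $t_{k+1}$, so $z_0,\ldots,z_{t_{k+1}-1}$ are $\cF_{k-1}$-measurable too. Then $\widetilde g_k$ and $\theta_{k+1}$ are $\cF_k$-measurable. The last claim holds because $I_k$ is uniform on $J_k$ and independent of $\cF_{k-1}$.
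\end{proof}

The next lemma, proved in Appendix~\ref{app:lost}, shows that evictions cost little.

\begin{lemma}[Lost phases]\label{lem:lost}
With probability at least $1-e^{-m}$, at most $2T/m$ of the first $T$ rounds belong to lost phases.
\end{lemma}

\begin{theorem}[Convex losses]\label{thm:convex}
Let Assumption~\ref{ass:convex} hold. For every adaptive adversary, every $T\ge1$ and every $\delta\in(0,1)$, Algorithm~\ref{alg:main} satisfies, with probability at least $1-\delta$,
\[
R_T\le GD\sqrt{T\lceil T/m\rceil}\,\Big(13+2\sqrt{\log(2/\delta)}\Big).
\]
In particular, $\E R_T=O\big(GD\,(T/\sqrt s+\sqrt T)\big)$.
\end{theorem}

\begin{proof}
Write $B:=\lceil T/m\rceil$ and $\Lambda:=\log(2/\delta)$. If $\Lambda>m$, the bound exceeds $GDT$ and there is nothing to prove. Otherwise, the event of Lemma~\ref{lem:lost} has probability at least $1-\delta/2$.

Fix $u\in\cW$ and a round $t\in\cT_k$. The set $J_k$ omits $\lfloor t_k/m\rfloor+(t-t_k)\le2t/m$ of the indices $0,\ldots,t-1$. Each difference $\ell(\theta_k;z_t,z_i)-\ell(u;z_t,z_i)$ lies in $[-GD,GD]$. Therefore $L_t(\theta_k)-L_t(u)$ exceeds the average of these differences over $i\in J_k$ by at most $4GD/m$. By convexity,
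\[
\sum_{t\le T}\big(L_t(w_t)-L_t(u)\big)\le\sum_{k\le K}\ip{g_k,\theta_k-u}+\frac{4GDT}m .
\]
Write $g_k=\widetilde g_k+\xi_k+(\widehat g_k-\widetilde g_k)$. The last term vanishes unless phase $k$ is lost, in which case it contributes at most $GDn_k$. So, on the event of Lemma~\ref{lem:lost}, for all $u\in\cW$,
\begin{equation}\label{eq:decomp}
\sum_{t\le T}\big(L_t(w_t)-L_t(u)\big)\le
\sum_{k\le K}\ip{\widetilde g_k,\theta_k-u}+\sum_{k\le K}\ip{\xi_k,\theta_k-u}+\frac{6GDT}m .
\end{equation}

\textbf{Regret on the estimated gradients.} The models $\theta_k$ are the exact dual averaging iterates for the vectors $\widetilde g_k$, and $\norm{\widetilde g_k}_*\le Gb_k$. By Lemma~\ref{lem:da} in Appendix~\ref{app:prelim}, the first sum on the right of \eqref{eq:decomp} is at most $2GD\sqrt{S_K}$.

\textbf{Accumulated error.} Bounding the second sum term by term would give order $GDT$. Instead, let $v_k$ be the iterates of \eqref{eq:da} with $\xi_j/2$ in place of $\widetilde g_j$. Since $\norm{\xi_k/2}_*\le Gb_k$, Lemma~\ref{lem:da} gives
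\[
\sum_{k\le K}\ip{\xi_k,v_k-u}\le4GD\sqrt{S_K}\qquad\text{for all }u\in\cW .
\]
The remainder $\sum_k\ip{\xi_k,\theta_k-v_k}$ does not involve $u$. Both $\theta_k$ and $v_k$ are $\cF_{k-1}$-measurable, so by Lemma~\ref{lem:unbiased} its terms are martingale differences. Given $\cF_{k-1}$, the $k$th term lies in an interval of length $2GDb_k$. By the Azuma--Hoeffding inequality, the remainder is at most $GD\sqrt{2S_K\Lambda}$ with probability at least $1-e^{-\Lambda}$. In that case,
\begin{equation}\label{eq:twosums}
\sum_{k\le K}\ip{\widetilde g_k+\xi_k,\theta_k-u}\le GD\sqrt{S_K}\,\big(6+\sqrt{2\Lambda}\big)\qquad\text{for all }u\in\cW .
\end{equation}

Finally, $S_K\le b_K(t_{K+1}-1)\le2BT$, and $T/m\le\sqrt{BT/2}$ because $m\ge2$. Substituting into \eqref{eq:decomp} gives the bound, since $6\sqrt2+6/\sqrt2<13$. The bound in expectation follows by integrating the tail.
\end{proof}

Theorem~\ref{thm:convex} is false for gradient descent that replays the whole buffer in every round. Appendix~\ref{app:reuse} gives linear losses and an adaptive adversary for which that method has regret at least $(\lfloor T/2\rfloor-s)/2$, with any step sizes and any buffer policy.

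\section{Strong Convexity and Sliding Windows}\label{sec:ext}

The same cancellation of errors gives faster rates in two situations. The first is that of curved losses.

\begin{assumption}[Strong convexity]\label{ass:strong}
The norm is Euclidean, and each $\ell(\cdot\,;z,z')$ is $\lambda$-strongly convex on $\cW$.
\end{assumption}

We keep the phases and the buffer of Algorithm~\ref{alg:main}. We start from any $\theta_1\in\cW$ and replace \eqref{eq:da} with
\begin{equation}\label{eq:ogd}
\theta_{k+1}:=\Proj_{\cW}\Big(\theta_k-\frac{2\,\widetilde g_k}{\lambda(t_{k+1}-1)}\Big).
\end{equation}

\begin{theorem}[Strongly convex losses]\label{thm:strong}
Let Assumptions~\ref{ass:convex} and~\ref{ass:strong} hold. For every adaptive adversary, every $T\ge1$ and every $\delta\in(0,1)$, the update \eqref{eq:ogd} gives, with probability at least $1-\delta$,
\[
R_T\le\frac{G^2}{\lambda}\Big(\lceil T/m\rceil\big(22+2\log(2/\delta)\big)+10\log(eT)\Big).
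\]
\end{theorem}

The proof is in Appendix~\ref{app:strong}. In the second situation, each example is compared only with the last $H\le T$ examples. Let $R_T^H$ be the regret \eqref{eq:regret} with $L_t$ replaced by
\[
L_t^H(w):=\frac1H\sum_{i=\max\{0,\,t-H\}}^{t-1}\ell(w;z_t,z_i).
\]

\begin{theorem}[Sliding windows]\label{thm:window}
Let Assumption~\ref{ass:convex} hold and let $s\ge2$. There is a learner with buffer size $s$ such that, for every adaptive adversary and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R_T^H\le GD\sqrt{T\lceil H/(s-1)\rceil}\,\Big(17+4\sqrt{\log(1/\delta)}\Big).
\]
Conversely, if $H\ge512s$, there is a loss with $G=1$ and $D=2$ for which every learner with buffer size $s$ has $\E R_T^H=\Omega(H/\sqrt s)$ on some stream.
\end{theorem}

The proof is in Appendix~\ref{app:window}. It follows that a buffer of constant size allows sublinear regret exactly when $H=o(T)$. An analysis that charges a sampling error of $1/\sqrt s$ to every round gives a linear bound in this regime.

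\section{Lower Bounds}\label{sec:lower}

Our hard streams have two segments. The first encodes a random table that is somewhat larger than the learner's memory. The second makes the best model depend on one Fourier coefficient of the table, chosen at random. For $Q\subseteq\{1,\ldots,r\}$ and $c\in\{\pm1\}^r$, write $\chi_Q(c):=\prod_{i\in Q}c_i$ and $\chi(c):=\prod_{i=1}^rc_i$. The following lemma is a form of the level-one inequality \citep[see][]{impagliazzo2014}. We include its proof in Appendix~\ref{app:prelim}.

\begin{lemma}[Random tables]\label{lem:table}
Let $N=2^r$, and let $F:\{\pm1\}^r\to\{\pm1\}^p$ be a uniformly random function. Let $\Sigma$ be any random variable with at most $2^M$ values. Let $Q$ be a uniformly random subset of $\{1,\ldots,r\}$, independent of $(F,\Sigma)$. Define
\[
Y:=\frac1{\sqrt N}\sum_{c}\chi_Q(c)F(c)\in\R^p,\qquad \overline Y:=\E[Y\mid\Sigma,Q].
\]
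Then $\E Y_j^2=1$ and $\E|Y_j|\ge1/\sqrt3$ for every $j$, while $\E\norm{\overline Y}_2^2\le(2\log2)M/N$.
\end{lemma}

In both proofs below, we draw the stream at random and bound the average regret. We may therefore fix the learner's seed. The first segment is $z_0,\ldots,z_{T_0-1}$ for some $T_0\in[T/4,T/2]$, and $\Sigma$ is the state of the learner at its end. All pairs within this segment have the same loss function. Hence, for a learner with a buffer, the workspace learns nothing during the segment, and $\Sigma$ is just the content of the cells. In a round $t\ge T_0$, the first segment has weight $\rho_t:=T_0/t$ in $L_t$. Its total weight is
\begin{equation}\label{eq:weight}
P:=\sum_{t=T_0}^T\rho_t\ge T_0\log\frac T{T_0}\ge\frac T3 .
\end{equation}

\subsection{General Losses}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $s\ge1$, $T\ge512s$ and $\cW=[-1,1]$. There are arbitrarily large finite sets $\cZ$ and symmetric functions $h:\cZ\times\cZ\to\{-1,0,1\}$ with the following property. Every learner with buffer size $s$, and every learner with at most $s\log_2|\cZ|$ bits, has on some fixed stream
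\[
\E R_T\ge\frac{T}{130\sqrt s}\quad\text{if }\ell(w;z,z')=-w\,h(z,z'),
\qquad
\E R_T\ge\frac{T}{6000\,s}\quad\text{if }\ell(w;z,z')=\frac{w^2}2-w\,h(z,z').
\]
\end{theorem}

\begin{proof}
Choose $N=2^r$ with $128s\le N<256s$, and take any $p\ge r$. The set $\cZ$ consists of \emph{records} $(c,f)\in\{\pm1\}^r\times\{\pm1\}^p$, \emph{queries} $(Q,j)$ with $Q\subseteq\{1,\ldots,r\}$ and $1\le j\le p$, and one \emph{blank} example. Thus $|\cZ|\le2^{3p}$. For a query and a record, in either order, let $h:=\chi_Q(c)f_j$. For all other pairs let $h:=0$.

Draw $F$, $Q$ and $j$ uniformly and independently, and let $T_0:=N\lfloor T/(2N)\rfloor$. The first segment lists each record $(c,F(c))$ equally often. Every later example is the query $(Q,j)$. The average of $h(z_t,z_i)$ over $i<t$ is then
\[
a_t:=0\quad\text{for }t<T_0,\qquad a_t:=\rho_tY_j/\sqrt N\quad\text{for }t\ge T_0 .
\]
The state $\Sigma$ has at most $2^{3sp}$ values. Averaging over $j$, Lemma~\ref{lem:table} gives
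\[
\E\overline Y_j^2\le(6\log2)s/N\le1/25 .
\]
For $t\ge T_0$, the model $w_t$ is a function of $(\Sigma,Q,j)$, so $\E[w_tY_j]=\E[w_t\overline Y_j]$.

For the linear loss, $L_t(w)=-a_tw$. Using \eqref{eq:weight},
\[
\E R_T=\sum_{t=T_0}^T\frac{\rho_t}{\sqrt N}\,\E\big[|Y_j|-w_t\overline Y_j\big]
\ge\frac{T}{3\sqrt N}\Big(\frac1{\sqrt3}-\frac15\Big)\ge\frac T{130\sqrt s}.
\]

For the quadratic loss, $L_t(w)=w^2/2-a_tw$. The learner's loss is nonnegative before round $T_0$. From then on, $\E L_t(w_t)\ge-\rho_t^2\,\E\overline Y_j^2/(2N)\ge-\rho_t/(50N)$. The comparator $u=\frac1T\sum_ta_t$ lies in $[-1,1]$ and has total loss $-P^2Y_j^2/(2NT)$. Hence
\[
\E R_T\ge\frac P{2N}\Big(\frac PT-\frac1{25}\Big)\ge\frac T{6N}\Big(\frac13-\frac1{25}\Big)\ge\frac T{6000\,s}.\qedhere
\]
\end{proof}

A pairwise loss may ignore its second example, so the lower bounds of ordinary online convex optimization also apply, whatever the memory. Linear losses with i.i.d.\ random signs give $\Omega(\sqrt T)$. For strongly convex losses, \citet{hazan2014} prove that the expected regret is $\Omega(\log T)$, even on i.i.d.\ sequences. Combining these facts with Theorems~\ref{thm:convex}, \ref{thm:strong} and~\ref{thm:lower}, and using $R_T\le GDT$ when $s<16$, we obtain the answer to the question of \citet{kar2013}.

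\begin{corollary}[Minimax rates]
Treat $G$, $D$ and $\lambda$ as constants. The minimax expected all-pairs regret with buffer size $s$ is
\[
\Theta\big(T/\sqrt s+\sqrt T\big)\ \text{ for convex losses},\qquad
\Theta\big(T/s+\log T\big)\ \text{ for strongly convex losses}.
\]
The rates are the same for oblivious and adaptive adversaries.
\end{corollary}

\subsection{AUC Maximization}

The loss in Theorem~\ref{thm:lower} computes a parity, which a linear model with the hinge loss cannot do. However, the gradient of the hinge loss can compute a majority, and the majority of $r$ bits has correlation of order $1/\sqrt r$ with their parity. Since $r$ is logarithmic in $s$, this is enough.

\begin{theorem}[Hinge loss]\label{thm:auc}
There are absolute constants $c,C>0$ such that the following holds for all $s\ge2$, $d\ge C\log s$ and $T\ge Cs\log^3s$. Consider the loss \eqref{eq:auc} in $\R^d$ with $\norm x_2\le1$ and $\cW=\{w:\norm w_2\le2\}$. Every learner with buffer size $s$, and every learner with $sd$ bits, has on some fixed stream
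\[
\E R_T\ge\frac{c\,T}{\sqrt s\,\log^{3/2}s}.
\]
\end{theorem}

\begin{proof}
Let $r$ be the smallest odd integer with $N:=2^r\ge192s$, so that $N<768s$. For large enough $C$ we have $p:=d-2r-1\ge d/2$. We split vectors in $\R^d$ into three blocks, of dimensions $1$, $2r$ and $p$. Draw $F$ and $Q$ as in Lemma~\ref{lem:table}, and set
\[
\kappa:=2^{-(r-1)}\binom{r-1}{(r-1)/2}\ge\frac1{\sqrt{2r}},\qquad
\epsilon:=\frac{\kappa}{8r\sqrt N}\ge\frac1{314\,r^{3/2}\sqrt s}.
\]

\textbf{The stream.} The first $T_0:=\lfloor T/2\rfloor$ examples have label $-1$. Given $F$, their feature vectors $x_0,\ldots,x_{T_0-1}$ are independent copies of
\[
x:=\Big(0,\ \frac{(\alpha,\beta)}{2\sqrt r},\ \frac{\chi(\alpha)\,F(\alpha\circ\beta)}{2r\sqrt p}\Big),
\]
where $\alpha,\beta\in\{\pm1\}^r$ are uniform and independent, and $\circ$ is the entrywise product. We have $\norm x_2\le1$, and there are at most $2^d$ such vectors. So $\Sigma$ has at most $2^{sd}\le2^{2sp}$ values for both kinds of learner, and Lemma~\ref{lem:table} gives
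\begin{equation}\label{eq:info}
\E\norm{\overline Y}_2^2\le\frac p{64},\qquad\E\norm Y_2\ge\frac{\E\norm Y_1}{\sqrt p}\ge\sqrt{p/3}.
\end{equation}

The set $Q$ selects one bit from each pair $(\alpha_i,\beta_i)$: let $\sigma_i:=\beta_i$ for $i\in Q$, and $\sigma_i:=\alpha_i$ otherwise. Let $e_Q\in\R^{2r}$ be the unit vector with entries $1/\sqrt r$ at the selected positions and zeros elsewhere. Each later example has label $+1$. Its feature vector is chosen by an independent fair coin from
\[
x':=(1,\,0,\,0)\qquad\text{and}\qquad x'':=\big(-\tfrac12,\ \tfrac\kappa4e_Q,\ 0\big),
\]
both of which have norm at most one. Define the convex function
\[
\overline L(w):=\frac1{2T_0}\sum_{i<T_0}\Big(\max\{0,1+\ip{w,x_i-x'}\}+\max\{0,1+\ip{w,x_i-x''}\}\Big).
\]
Then $L_t=0$ for $t<T_0$. For $t\ge T_0$, the mean of $L_t$ over the coin of round $t$ is $\rho_t\overline L$.

\textbf{A subgradient.} Consider any model $u=(1,e_Q,q)$ with $\norm q_2\le1$. It belongs to $\cW$. The last block of $x$ has norm $1/(2r)$, so
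\[
1+\ip{u,x-x'}=\ip{u,x}=\frac1{2r}\Big(\sum_{i=1}^r\sigma_i+\zeta\Big)\quad\text{for some }|\zeta|\le1 .
\]
Let $\Gamma:=\one\{\sum_i\sigma_i>0\}$. The sum $\sum_i\sigma_i$ is an odd integer, so the displayed quantity is nonnegative if $\Gamma=1$ and nonpositive if $\Gamma=0$. Moreover, $1+\ip{u,x-x''}=\frac32-\frac\kappa4+\ip{u,x}>0$. Writing $\Gamma_i$ for the value of $\Gamma$ on the example $x_i$, we conclude that
\[
\overline g:=\frac1{2T_0}\sum_{i<T_0}\big(\Gamma_i(x_i-x')+(x_i-x'')\big)
\]
is a subgradient of $\overline L$ at every such $u$.

\textbf{Its mean.} We compute $g:=\E[\overline g\mid F,Q]$. All expectations in this paragraph are conditional on $(F,Q)$. The bit $\sigma_1$ affects $\Gamma$ only when the other bits sum to zero. This has probability $\kappa$, and the product of the other bits is then $\omega:=(-1)^{(r-1)/2}$. By symmetry between the bits,
\[
\E\Gamma=\tfrac12,\qquad\E[\Gamma\sigma_i]=\tfrac\kappa2,\qquad\E[\Gamma\chi(\sigma)]=\omega\tfrac\kappa2 .
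\]
The unselected bits are independent of $\sigma$, so the second block of $\E[\Gamma x]$ is $\frac\kappa4e_Q$. The vectors $\sigma$ and $\alpha\circ\beta$ are independent and uniform, and $\chi(\alpha)=\chi(\sigma)\chi_Q(\alpha\circ\beta)$. Hence
\[
\E\big[\Gamma\chi(\alpha)F(\alpha\circ\beta)\big]=\E[\Gamma\chi(\sigma)]\;\E\big[\chi_Q(\alpha\circ\beta)F(\alpha\circ\beta)\big]=\omega\,\frac\kappa2\,\frac Y{\sqrt N}.
\]
The same factorization shows that $\E x=0$. The first two blocks of $g$ therefore cancel:
\[
g=\frac12\Big(\E[\Gamma x]-\frac{x'}2-x''\Big)=\Big(0,\ 0,\ \omega\epsilon\frac Y{\sqrt p}\Big).
\]
Since $\overline g$ is an average of $T_0$ independent vectors of norm at most $2$, we also have $\E\norm{\overline g-g}_2\le2/\sqrt{T_0}$.

\textbf{The regret.} Take the comparator $u=(1,e_Q,q)$ with $q:=-\omega Y/\norm Y_2$, or $q:=0$ if $Y=0$. By \eqref{eq:info}, $-\E\ip{g,u}\ge\epsilon/\sqrt3$. For $t\ge T_0$, the model $w_t$ is a function of $\Sigma$, $Q$ and the earlier coins. So \eqref{eq:info} also gives
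\[
\E\ip{g,w_t}\ge-2\epsilon\,\E\norm{\overline Y}_2/\sqrt p\ge-\epsilon/4 .
\]
Since $\norm{w_t-u}_2\le4$, we obtain
\[
\E\big[\overline L(w_t)-\overline L(u)\big]\ge\E\ip{\overline g,w_t-u}\ge\frac\epsilon{\sqrt3}-\frac\epsilon4-\frac8{\sqrt{T_0}}\ge\frac\epsilon4 .
\]
The last step needs $T_0\ge(115/\epsilon)^2$, which follows from $T\ge Cs\log^3s$ for large enough $C$. The coin of round $t$ is independent of the first segment, $Q$, $w_t$ and $u$. Summing over $t$ and using \eqref{eq:weight} gives $\E R_T\ge\epsilon T/12$. This proves the theorem, because $r\le\log_2(768s)$.
\end{proof}

Theorem~\ref{thm:convex} applies to this problem with $G=2$ and $D=4$. So, in the range covered by Theorem~\ref{thm:auc}, no buffer policy and no sketch of $sd$ bits improves on Algorithm~\ref{alg:main} by more than a factor of $O(\log^{3/2}s)$.

\section{Discussion}\label{sec:discussion}

We have determined the minimax all-pairs regret as a function of the buffer size, up to constant factors, for convex and for strongly convex losses. A constant buffer cannot give sublinear regret, even for AUC maximization with linear models, and any growing buffer can. The upper bounds rest on the observation of \citet{lazic2021} that only the accumulated estimation error matters. Here it allows the learner to spend its stored examples one at a time, so that no model is evaluated with a random draw on which it already depends.

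Some finer questions remain open. For the hinge loss, our bounds differ by a factor of $\log^{3/2}s$, and the lower bound needs $d\ge C\log s$. In constant dimension, there are sketches of the hinge objective that are more accurate than sampling \citep{li2023}, and we do not know the optimal regret. The strongly convex lower bound uses a specially constructed loss, so particular regularized losses may admit better rates. Finally, for sliding windows we have identified when a constant buffer suffices, but the two bounds of Theorem~\ref{thm:window} match only when $H$ is of order $T$.

\newpage
\appendix
\section*{Appendix}

\section{Preliminaries}\label{app:prelim}

This appendix collects two standard regret bounds and proves Lemma~\ref{lem:table}.

\begin{lemma}[Dual averaging]\label{lem:da}
Let $h_1,\ldots,h_K$ be vectors with $\norm{h_k}_*\le Gb_k$, and let $v_k$ be the iterates of \eqref{eq:da} with $h_j$ in place of $\widetilde g_j$. Then $\sum_{k\le K}\ip{h_k,v_k-u}\le2GD\sqrt{S_K}$ for all $u\in\cW$.
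\end{lemma}

\begin{proof}
For a nonnegative $1$-strongly convex $\Psi$ and nonincreasing $\eta_k>0$, dual averaging satisfies
\[
\sum_{k\le K}\ip{h_k,v_k-u}\le\frac{\Psi(u)}{\eta_K}+\frac12\sum_{k\le K}\eta_k\norm{h_k}_*^2
\]
for every sequence of vectors; see \citet{nesterov2009} or \citet[Chapter~7]{orabona2019}. Now use $\Psi(u)\le D^2$ and $\sum_kb_k^2/\sqrt{S_k}\le2\sqrt{S_K}$.
\end{proof}

The next lemma is a weighted version of the argument of \citet{hazan2007}.

\begin{lemma}[Gradient descent with curvature]\label{lem:ogd}
Let $n_1,\ldots,n_K>0$ and $\tau_k:=n_1+\cdots+n_k$. For any vectors $h_k$, let $v_1\in\cW$ and $v_{k+1}:=\Proj_{\cW}\big(v_k-2h_k/(\lambda\tau_k)\big)$. Then, for all $u\in\cW$,
\[
\sum_{k\le K}\Big(\ip{h_k,v_k-u}-\frac{\lambda n_k}4\norm{v_k-u}_2^2\Big)\le\sum_{k\le K}\frac{\norm{h_k}_2^2}{\lambda\tau_k}.
\]
\end{lemma}

\begin{proof}
The projection does not increase the distance to $u$, so
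\[
\ip{h_k,v_k-u}\le\frac{\lambda\tau_k}4\big(\norm{v_k-u}_2^2-\norm{v_{k+1}-u}_2^2\big)+\frac{\norm{h_k}_2^2}{\lambda\tau_k}.
\]
After we subtract $\frac{\lambda n_k}4\norm{v_k-u}_2^2$, the distance terms telescope to a nonpositive number.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Given $Q$, each $Y_j$ is a normalized sum of independent signs. So $\E Y_j^2=1$ and $\E Y_j^4\le3$. By H\"older's inequality, $\E|Y_j|\ge(\E Y_j^2)^{3/2}/(\E Y_j^4)^{1/2}\ge1/\sqrt3$.

Regard $F$ as a uniform vector in $\{\pm1\}^{Np}$. Let $a$ be a value of $\Sigma$ that has probability $\pi_a>0$, and let $\mu_a:=\E[F\mid\Sigma=a]$. Jensen's inequality and the bound $\cosh x\le e^{x^2/2}$ give
\[
\pi_a\,e^{\norm{\mu_a}_2^2}\le\E\big[\one\{\Sigma=a\}\,e^{\ip{\mu_a,F}}\big]\le\E\,e^{\ip{\mu_a,F}}\le e^{\norm{\mu_a}_2^2/2}.
\]
Hence $\norm{\mu_a}_2^2\le2\log(1/\pi_a)$. The entropy of $\Sigma$ is at most $M\log2$, so $\E\norm{\mu_\Sigma}_2^2\le2M\log2$.

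Since $Q$ is independent of $(F,\Sigma)$, we have $\overline Y=N^{-1/2}\sum_c\chi_Q(c)\mu_\Sigma(c)$. Finally, $\E[\chi_Q(c)\chi_Q(c')]=\one\{c=c'\}$, which gives $\E\norm{\overline Y}_2^2=\E\norm{\mu_\Sigma}_2^2/N$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lost}}\label{app:lost}

\begin{proof}
Say that phase $k$ is \emph{live} at time $t$ if $I_k\le t<t_{k+1}$. All entries that are present during $\textsc{Store}(t)$ belong to live phases.

Fix $t\ge0$. At most one phase has $t_k\le t<t_{k+1}$. The phases that start after $t$ have start times at least $(t+1)(1+1/m)^i$ for $i=0,1,\ldots$, and each satisfies $\bbP(I_k\le t)\le(t+1)/t_k$. So the number of live phases at time $t$ is a sum of independent indicators with mean at most
\[
1+\sum_{i\ge0}(1+1/m)^{-i}=m+2\le2m .
\]
Say that phase $j$ is \emph{crowded} if at least $s$ other phases are live at time $I_j$. Condition on $I_j$, and let $X$ be the number of other live phases at that time. Then $\E2^X\le e^{\E X}\le e^{2m}$. By Markov's inequality and $s\ge8m$, phase $j$ is crowded with probability at most $2^{-8m}e^{2m}\le e^{-3m}$.

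Suppose that a phase $k$ with $T/m\le t_k\le T$ is lost, and that its entry is evicted at time $t\ge I_k$. More than $s$ entries with indices at most $k$ are then present. At most $s$ entries were present before $\textsc{Store}(t)$, so one of them, say that of phase $j\le k$, has $I_j=t$. This phase is crowded, and
\[
T\ge t_j\ge t+1\ge I_k+1>t_k/m\ge T/m^2 .
\]
The number of phases with $T/m^2\le t_j\le T$ is at most
\[
1+\frac{2\log m}{\log(1+1/m)}\le1+4m\log m\le e^{2m}.
\]
With probability at least $1-e^{-m}$, none of them is crowded. In that case, every lost phase that starts by round $T$ has $t_k<T/m$. Such a phase ends in round $t_{k+1}-1<t_k(1+1/m)\le2T/m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

\begin{proof}
We use the notation of Section~\ref{sec:regret}, including $B=\lceil T/m\rceil$ and $\Lambda=\log(2/\delta)$. Lemmas~\ref{lem:unbiased} and~\ref{lem:lost} remain valid for the update \eqref{eq:ogd}. Strong convexity implies that the diameter of $\cW$ is at most $2G/\lambda$, so we may take $D=2G/\lambda$. If $\Lambda>m$, the claimed bound exceeds $GDT$. Otherwise, the event of Lemma~\ref{lem:lost} has probability at least $1-\delta/2$.

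Using strong convexity in the derivation of \eqref{eq:decomp} subtracts $\sum_k\frac{\lambda n_k}2\norm{\theta_k-u}_2^2$ from its right side. We assign half of this term to each of the two sums. With
\[
\psi_k(u):=\ip{\xi_k,u-\theta_k}+\frac{\lambda n_k}4\norm{u-\theta_k}_2^2,
\]
the regret against $u$ is at most
\begin{equation}\label{eq:decomp2}
\sum_{k\le K}\Big(\ip{\widetilde g_k,\theta_k-u}-\frac{\lambda n_k}4\norm{\theta_k-u}_2^2\Big)-\sum_{k\le K}\psi_k(u)+\frac{12G^2T}{\lambda m}.
\end{equation}

Let $\tau_k:=n_1+\cdots+n_k$. Then $\tau_k=t_{k+1}-1$ for $k<K$, and $\tau_k\ge t_k$ for all $k\le K$. Since $n_k\le\tau_k/m+1$,
\[
U:=\sum_{k\le K}\frac{n_k^2}{\tau_k}\le\frac Tm+\sum_{t\le T}\frac1t\le\frac Tm+\log(eT).
\]
By Lemma~\ref{lem:ogd}, the first sum in \eqref{eq:decomp2} is at most $G^2U/\lambda$.

For the second sum, let $v_k$ be the iterates of Lemma~\ref{lem:ogd} with $v_1:=\theta_1$ and $h_k:=\nabla\psi_k(v_k)$. We have $\norm{h_k}_2\le2Gn_k+\lambda n_kD/2=3Gn_k$ and
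\[
\psi_k(v_k)-\psi_k(u)=\ip{h_k,v_k-u}-\frac{\lambda n_k}4\norm{v_k-u}_2^2 .
\]
Therefore $-\sum_k\psi_k(u)\le9G^2U/\lambda-\sum_k\psi_k(v_k)$ for all $u\in\cW$.

It remains to bound $-\sum_k\psi_k(v_k)$. The vector $\Delta_k:=\theta_k-v_k$ is $\cF_{k-1}$-measurable. Given $\cF_{k-1}$, the variable $\ip{\xi_k,\Delta_k}$ has mean zero and lies in an interval of length $2Gn_k\norm{\Delta_k}_2$. Let $\nu:=\lambda/(2G^2B)$. Hoeffding's lemma and $n_k\le B$ give
\[
\E\big[e^{-\nu\psi_k(v_k)}\mid\cF_{k-1}\big]\le\exp\Big(\frac{\nu^2G^2n_k^2\norm{\Delta_k}_2^2}2-\frac{\nu\lambda n_k\norm{\Delta_k}_2^2}4\Big)\le1 .
\]
By Markov's inequality, $-\sum_k\psi_k(v_k)\le\Lambda/\nu$ with probability at least $1-\delta/2$. Substituting into \eqref{eq:decomp2},
\[
R_T\le\frac{G^2}\lambda\Big(10U+2B\Lambda+\frac{12T}m\Big)\le\frac{G^2}\lambda\big(B(22+2\Lambda)+10\log(eT)\big).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

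\begin{proof}
Use phases of equal length $b:=\lceil H/(s-1)\rceil\le H$, so that $t_k=(k-1)b+1$. Draw $I_k$ independently and uniformly from the $H+b$ integers $t_k-H,\ldots,t_{k+1}-1$. If $I_k\ge0$, keep $z_{I_k}$ from its arrival until the end of phase $k$. We have $t_{k+s}-H\ge t_{k+1}$, so phases $k$ and $k+s$ can share a cell. Thus $s$ cells suffice and no phase is lost. Set
\[
\widetilde g_k:=\frac{H+b}H\sum_{t\in\cT_k}\one\big\{\max\{0,t-H\}\le I_k<t\big\}\,\nabla\ell(\theta_k;z_t,z_{I_k}).
\]
Then $\norm{\widetilde g_k}_*\le2Gb$. Choose the models by \eqref{eq:da}, with $b_k=b$ and with $2G$ in place of $G$.

As in Lemma~\ref{lem:unbiased}, the model $\theta_k$ and all examples up to the end of phase $k$ are $\cF_{k-1}$-measurable. The range of $I_k$ contains the window of every round in phase $k$. Hence $g_k:=\E[\widetilde g_k\mid\cF_{k-1}]$ is a subgradient of $\sum_{t\in\cT_k}L_t^H$ at $\theta_k$. Apply \eqref{eq:twosums} with $\xi_k:=g_k-\widetilde g_k$, with $2G$ in place of $G$, and with $\Lambda=\log(1/\delta)$. With probability at least $1-\delta$,
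\[
R_T^H\le2GD\sqrt{Kb^2}\,\big(6+\sqrt{2\log(1/\delta)}\big).
\]
The upper bound follows because $Kb\le2T$.

For the lower bound, take the linear loss and the stream of Theorem~\ref{thm:lower} with horizon $H$, and continue with blank examples. In rounds $T_0\le t\le H$, the first segment has weight $T_0/H$ in $L_t^H$. All other rounds have zero loss. The total weight is at least $(H-T_0)T_0/H\ge3H/16$. The calculation in that proof then gives
\[
\E R_T^H\ge\frac{3H}{16\sqrt N}\Big(\frac1{\sqrt3}-\frac15\Big)=\Omega(H/\sqrt s).\qedhere
\]
\end{proof}

\section{Replaying the Whole Buffer}\label{app:reuse}

\begin{proposition}
Let $T\ge2$. Consider projected gradient descent on a Euclidean unit ball, started at zero, which in each round takes a step along the gradient averaged over a buffer of at most $s$ examples. There are a linear loss with $G=1$ and an adaptive adversary for which $R_T\ge(\lfloor T/2\rfloor-s)/2$, for any positive step sizes and any buffer policy.
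\end{proposition}

\begin{proof}
Let $T_0:=\lfloor T/2\rfloor$, and let $e_0,\ldots,e_{T_0-1},e_\star$ be orthonormal. The examples are the integers $0\le i<T_0$, the sets $S$ of such integers, and a symbol $\bot$. Define
\[
\ell(w;\bot,i):=-\ip{e_i,w},\qquad\ell(w;S,i):=-\one\{i\notin S\}\ip{e_\star,w},
\]
and let all other losses be zero.

The adversary shows $z_i=i$ for $i<T_0$, followed by $z_{T_0}=\bot$. The set $S:=\{i:\ip{e_i,w_{T_0+1}}>0\}$ is then exactly the set of integers that were in the buffer in round $T_0$. The adversary shows $S$ in every later round. No integer outside $S$ can return to the buffer, so all later buffer gradients vanish. The learner's coordinate along $e_\star$ stays at zero, and its total loss is zero. The comparator $e_\star$ has total loss $-(T_0-|S|)\sum_{t=T_0+1}^T1/t\le-(T_0-s)/2$.
\end{proof}

\end{document}
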